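# IMPORTANCE SAMPLING BY RE-OPTIMIZATION AGAINST RANDOM SCENARIOS: A DIMENSION-FREE VARIANCE FORMULA FOR GAUSSIAN PAYOFFS

Claude

*Autonomous unpublished manuscript*

We construct an unbiased importance sampling estimator of $E[G(Z)]$, for a standard Gaussian vector $Z$ and a nonnegative payoff $G$, and we compute its variance. The estimator generates $Z$ in many small steps. At each step it simulates the remaining noise twice, maximizes the product of payoff and probability around each scenario, and uses the average optimal shift as its drift. The maximizations are assumed to be exact and global. For every upper semicontinuous payoff with positive mean and at most exponential growth, the relative second moment converges to $e^\Delta$ as the steps are refined and a cap on the drift is slowly lifted. Here $\Delta$ is the deficit in the dual form of Talagrand's transportation inequality. No concavity, smoothness, or uniqueness of the most important path is required. When $\log G$ is Lipschitz, the error in the formula is bounded independently of the dimension, and we obtain a stopping rule with guaranteed relative error. Its cost is $e^\Delta$ times a polynomial in the Lipschitz constant, and in the worst case no method using the same optimizations can avoid the exponential factor. Under a regularity condition and a moment condition, a version of the estimator is asymptotically optimal for small noise, on $\mathbf R^n$ and on path space. This removes the global condition required by the constant drift of Glasserman, Heidelberger, and Shahabuddin.

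KEY WORDS: Monte Carlo methods, importance sampling, large deviations, information relaxation, transportation inequality

## 1. INTRODUCTION

This paper shows how to turn a routine for finding the most important path into an importance sampling method whose variance can be computed for a general payoff. The problem is to estimate

$$\alpha=E[G(Z)],\qquad G=e^F,\qquad Z\sim N(0,I_n),$$

where $n$ may be large. Glasserman, Heidelberger, and Shahabuddin (1999), hereafter GHS, shift the mean of $Z$ to a maximizer $\mu$ of $F(z)-\frac12|z|^2$. They show that this is asymptotically optimal exactly when a global inequality holds, their condition (2.14). The condition excludes a second maximizer, a competing local maximum of similar height, and any eigenvalue of the Hessian of $F$ at $\mu$ above $1/2$. Among their closing suggestions is to solve the optimization problem again as the simulation proceeds.

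Two questions arise. Can optimization alone produce a good sampler for an arbitrary payoff? And how good is the sampler at the noise level of the actual problem, where large deviations limits give no guarantee? The second question is pressing because the sample variance cannot be trusted to answer it (Chatterjee and Diaconis 2018).

A simple example shows the difficulty. The payoff $G(z)=e^{3|z|}$ on the real line rewards a move in either direction, as a straddle does. The ratio of the second moment to $\alpha^2$ is about $4{,}000$ for plain Monte Carlo, and no constant drift does better. With the drift $\mu=3$ the ratio is about $10^{15}$, yet a run of ordinary length suggests a small variance and returns about half the price.

Our method generates $Z$ as a sum of $N$ small increments. Before each increment it draws two *scenarios* for the noise still to come, solves the GHS problem centered at each, and averages the two shifts. The scenarios are then discarded. Define

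$$\psi=E\Big[\max_z\big\{F(z)-\tfrac12|z-Z|^2\big\}\Big],\qquad \Delta=\psi-\log\alpha. \tag{1.1}$$

Our main result is that the resulting estimator $Y$ satisfies

$$E[Y]=\alpha,\qquad E[Y^2]\longrightarrow\alpha e^{\psi}=\alpha^2e^{\Delta}. \tag{1.2}$$

If $F$ is $L$-Lipschitz with $L\ge1$, the relative error in (1.2) is $O(L^3/\sqrt N)$ as $N\to\infty$, uniformly in $n$. With a slowly increasing cap on the drift, (1.2) holds for every upper semicontinuous $G$ of at most exponential growth with $\alpha>0$. In the example above, $e^\Delta=5.48$.

The formula has three main consequences.

1. The number $\psi$ is an ordinary expectation, involving no rare event. For Lipschitz $F$ it can be estimated in advance, which gives a stopping rule with guaranteed relative error (Corollary 2.2).
2. Asymptotic optimality holds without condition (2.14), under a regularity condition and a moment condition of the kind used in Laplace principles (Theorem 4.1). In fixed dimension, with a unique, smooth, nondegenerate maximum, the relative error stays bounded. Its limit tends to zero as more scenarios are used (Theorem 4.2).
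3. In the worst case, no algorithm built on these optimizations can avoid the factor $e^\Delta$ (Theorem 4.3).

There is a large literature on repairing the constant drift. Guasoni and Robertson (2008) carry the GHS method to continuous time, and Glasserman and Wang (1997) show how a single change of measure can fail. Mixtures (Sadowsky and Bucklew 1990) require a list of the dominating points. State-dependent schemes (Dupuis and Wang 2004, 2007; Blanchet and Glynn 2008) are designed from a solution or subsolution of a nonlinear equation, or from a Lyapunov function, which must be found for the problem at hand. The closest method is that of Vanden-Eijnden and Weare (2012); see also Leach, Lin, and Morzfeld (2018). It re-solves the unperturbed optimization problem from the current state of a diffusion and, under regularity conditions, is asymptotically optimal with vanishing relative error. Spiliopoulos (2015) expands the second moment of such schemes in the noise level. Li et al. (2026) obtain sharp small-noise results for samplers built around a unique smooth maximizer. Hartmann and Richter (2024) give nonasymptotic bounds in terms of the distance to the unknown optimal drift. We are not aware of an earlier formula like (1.2).

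Several ingredients are known. The quantity $\log\alpha$ is the value of a control problem (Boué and Dupuis 1998), and $\psi$ is its value to a controller who foresees the noise (Davis and Burstein 1992; Brown, Smith, and Sun 2010). Imitating such a controller is an established idea in online decision making (Vera and Banerjee 2021). The inequality $\Delta\ge0$ is the dual form, due to Bobkov and Götze (1999), of the inequality of Talagrand (1996); see Bobkov, Gentil, and Ledoux (2001) and Lehec (2013) for dynamic proofs. Randomly perturbed optimization is used for sampling by Bardsley et al. (2014), who need a Jacobian. Hazan, Maji, and Jaakkola (2013) build a sequential rejection sampler on discrete spaces from exact expected perturbed maxima, and our Lemma 3.1 is a Gaussian counterpart of their construction. What is new here is that these expectations need not be computed. The noise from a fixed number of scenarios offsets the value of foresight exactly, and this determines moments of the estimator.

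Section 2 defines the estimator and states the main theorem, and Section 3 proves it. Section 4 treats optimality, Section 5 gives examples, and Section 6 concludes. Two proofs are deferred to the Appendix.

## 2. IMPORTANCE SAMPLING WITH RANDOM SCENARIOS

### 2.1. Preliminaries

Unless stated otherwise, we assume that

$$F:\mathbf R^n\to[-\infty,\infty)\text{ is upper semicontinuous},\qquad F(z)\le c_0(1+|z|),\qquad \alpha>0. \tag{2.1}$$

The value $-\infty$ represents a zero payoff. Discretely monitored Asian, lookback, barrier, and digital options in the Black–Scholes model satisfy (2.1) when their payoff regions are taken to be closed and their prices are positive.

For $0\le t<1$ and $y\in\mathbf R^n$, let

$$u(t,y)=\max_z\Big\{F(z)-\frac{|z-y|^2}{2(1-t)}\Big\},\qquad a(t,y)=\frac{z(t,y)-y}{1-t}, \tag{2.2}$$

where $z(t,y)$ is any measurable choice of maximizer. This is the GHS problem for the law $N(y,(1-t)I_n)$. The GHS drift is $a(0,0)$, and $\psi=E[u(0,Z)]$, which is finite under (2.1). We call one exact solution of (2.2) a *solver call*.

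### 2.2. The Estimator

Fix a number of steps $N$ and a number of scenarios $K$. Put $\delta=1/N$, $t_k=k\delta$, and $X_0=0$. The variable $t$ is the fraction of the variance of $Z$ already generated; it is not calendar time. For $k=0,\dots,N-1$, do the following.

1. Draw independent $\xi_{ki}\sim N(0,I_n)$ and $\tau_{ki}$ uniform on $(t_k,t_{k+1})$, for $i=1,\dots,K$. Set
$$m_k=\frac1K\sum_{i=1}^K a\big(\tau_{ki},\,X_{t_k}+\sqrt{1-t_k}\,\xi_{ki}\big).$$
2. Draw a fresh $Z_k\sim N(0,I_n)$ and set $X_{t_{k+1}}=X_{t_k}+\delta m_k+\sqrt\delta\,Z_k$.

The estimator is

$$Y=G(X_1)\exp\Big(-\sum_{k=0}^{N-1}\big[\sqrt\delta\,m_k\cdot Z_k+\tfrac12\delta|m_k|^2\big]\Big). \tag{2.3}$$

It uses $KN$ solver calls. Each $m_k$ is chosen before $Z_k$, so the exponential is a likelihood ratio and $E[Y]=\alpha$. Unbiasedness holds even if the solver is inexact.

### 2.3. The Moments of the Estimator

**THEOREM 2.1.** *Suppose that $F$ is $L$-Lipschitz with $L\ge1$. Let $K\ge1$, $N\ge(KL)^2$, and $\eta=132(KL)^3/\sqrt N$. Then, in every dimension,*

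$$\Big|\log E\big[(Y/\alpha)^K\big]-(K-1)\Delta\Big|\le\eta,\qquad \Big|\log E\big[(Y/\alpha)^{K+1}\big]-(K+1)\Delta\Big|\le\eta. \tag{2.4}$$

The proof is in Section 3. With one scenario the relative second moment tends to $e^{2\Delta}$. With two it tends to $e^\Delta$, and the relative third moment tends to $e^{3\Delta}$.

For general $F$ we cap the drift. The envelope

$$F_L(z)=\max_y\{F(y)-L|y-z|\}$$

is an $L$-Lipschitz majorant of $F$ if $L>c_0$, and for every $L>0$ if $F$ is bounded above. The *$L$-capped estimator* computes the $m_k$ from $F_L$ but keeps the true $G$ in (2.3), so it is still unbiased.

The envelope need not be evaluated. Let $\rho_L(r)=r^2/2$ for $r\le L$ and $\rho_L(r)=Lr-L^2/2$ for $r>L$. Exchanging the two maxima shows that (2.2) for $F_L$ has the value

$$u_L(t,y)=\max_z\Big\{F(z)-(1-t)\rho_L\Big(\frac{|z-y|}{1-t}\Big)\Big\}. \tag{2.5}$$

The corresponding shift is $(z-y)/(1-t)$, truncated to length $L$.

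**COROLLARY 2.1.** *Let $F$ satisfy (2.1), and let $Y$ be the $L$-capped estimator with $K=2$. If $L\to\infty$ and $L^6/N\to0$, then $E[Y^2]/\alpha^2\to e^\Delta$.*

*Proof.* Let $\tilde Y$, $\alpha_L$, and $\psi_L$ refer to the payoff $e^{F_L}$. Upper semicontinuity and the growth bound give $F_L\downarrow F$, so $\alpha_L\downarrow\alpha$. In (2.5) at $t=0$, the supremum over $|z-y|>L$ tends to $-\infty$. Hence $u_L(0,y)\downarrow u(0,y)$ and $\psi_L\downarrow\psi$. By Theorem 2.1, $E[\tilde Y^2]\to\alpha e^\psi$ and $E[\tilde Y^3]\to e^{3\psi}$. Since $0\le Y\le\tilde Y$, the Cauchy–Schwarz inequality gives

$$0\le E[\tilde Y^2]-E[Y^2]\le2E[(\tilde Y-Y)\tilde Y]\le2(\alpha_L-\alpha)^{1/2}E[\tilde Y^3]^{1/2}, \tag{2.6}$$

and the right side tends to zero. □

The relation $E[Y^2]\approx\alpha e^\psi$ bounds the variance by a computable multiple of the mean. This permits a stopping rule of the type that Dagum et al. (2000) use for bounded variables.

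**COROLLARY 2.2.** *Let $F$ be $L$-Lipschitz with $L\ge1$, and let $0<\kappa\le1/2$. There is a procedure, needing no knowledge of $\alpha$ or $\Delta$, that with probability at least $0.9$ returns $\alpha$ within relative error $\kappa$ after at most $CL^6e^\Delta/\kappa^2$ solver calls. The constant $C$ is absolute.*

*Proof.* Take $K=2$ and $N=\lceil(1056L^3)^2\rceil$, so that $\eta\le1$. Let $\hat\psi$ be the average of $\lceil25L^2\rceil$ independent copies of $u(0,Z)$. The function $u(0,\cdot)$ is $L$-Lipschitz, so each copy has variance at most $L^2$ by the Gaussian Poincaré inequality. Thus $|\hat\psi-\psi|\le1$ with probability at least $0.96$. Condition on such a value and put $\Gamma=e^{\hat\psi+2}$. Then $E[Y^2]\le\Gamma\alpha$ and $\alpha\le\Gamma\le e^{\psi+3}$.

Generate copies of $Y$ until their sum $S_j$ first reaches $b=64\Gamma/\kappa^2$, at $j=T$, and return $b/T$. Let $j_\pm=\lfloor b/((1\pm\kappa)\alpha)\rfloor$. An output above $(1+\kappa)\alpha$ requires $S_{j_+}\ge b$, and one below $(1-\kappa)\alpha$ requires $S_{j_-}<b$. We have $j_+\alpha\le b/(1+\kappa)$ and $(1+\kappa)b\le j_-\alpha\le2b$. Chebyshev's inequality bounds the two probabilities by $(1+\kappa)/64$ and $1/32$. The total failure probability is below $0.1$, and on success $T\le2b/\alpha\le128e^{3+\Delta}/\kappa^2$. □

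## 3. ANALYSIS OF THE MOMENTS

Throughout this section $F$ is $L$-Lipschitz and $\xi\sim N(0,I_n)$.

### 3.1. Two Representations of the Payoff

Define

$$\varphi(t,x)=E\,u(t,x+\sqrt{1-t}\,\xi),\qquad p(t,x)=E\,a(t,x+\sqrt{1-t}\,\xi),$$

$$V(t,x)=E\,|a(t,x+\sqrt{1-t}\,\xi)|^2-|p(t,x)|^2.$$

Thus $p$ is the mean of the optimal shift over scenarios, and $V$ is its total variance.

**LEMMA 3.1.**

(i) *We have $|a|\le L$. The function $u$ is $L$-Lipschitz in $y$ and $\frac12L^2$-Lipschitz in $t$. For each $t$, $\nabla u=a$ for almost every $y$.*

(ii) *The functions $p$ and $V$ are continuous on $[0,1)\times\mathbf R^n$, and $p(t,\cdot)$ is Lipschitz with constant $L/\sqrt{1-t}$.*

(iii) *The function $\varphi$ is of class $C^{1,2}$ on $[0,1)\times\mathbf R^n$ and tends uniformly to $F$ as $t\to1$. Moreover $\nabla\varphi=p$ and*

$$\partial_t\varphi+\tfrac12\operatorname{tr}\nabla^2\varphi+\tfrac12|\nabla\varphi|^2=-\tfrac12V. \tag{3.1}$$

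*Proof.* (i) If a maximizer $z$ is moved toward $y$, then $F$ falls at rate at most $L$, while the penalty initially falls at rate $|z-y|/(1-t)$. Hence $|a|\le L$, and

$$u(t,y)=\max_{|h|\le L}\Big\{F(y+h)-\frac{|h|^2}{2(1-t)}\Big\}.$$

So $u$ is $L$-Lipschitz in $y$ and locally Lipschitz in $t$. With $z$ fixed at a maximizer for $(t,y)$, the objective in (2.2) is a smooth minorant of $u$ that touches it at $(t,y)$. Therefore $\nabla u=a$ and $\partial_tu=-\frac12|a|^2$ wherever the respective derivatives exist. This proves (i), and shows that for each $t$ the maximizer is unique for almost every $y$. It also gives

$$u(t_1,y)-u(t_2,y)=\tfrac12\int_{t_1}^{t_2}|a(t,y)|^2\,dt. \tag{3.2}$$

(ii) By compactness, $a$ is continuous wherever the maximizer is unique. By dominated convergence, the means of $a(t,y)$ and $|a(t,y)|^2$ over $y\sim N(x,sI_n)$ are continuous in $(t,s,x)$ for $s>0$. The Jacobian of $p$ is $(1-t)^{-1/2}E[a(t,x+\sqrt{1-t}\,\xi)\,\xi^{\top}]$, whose operator norm is at most $L/\sqrt{1-t}$.

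(iii) The function $E\,u(t,x+\sqrt s\,\xi)$ solves the heat equation in $(s,x)$. By (3.2) it has the continuous $t$-derivative $-\frac12E|a(t,x+\sqrt s\,\xi)|^2$. Setting $s=1-t$ gives $\partial_t\varphi+\frac12\operatorname{tr}\nabla^2\varphi=-\frac12(V+|p|^2)$. By (i), $\nabla\varphi=p$, so (3.1) follows. The terminal value follows from $0\le u-F\le\frac12L^2(1-t)$. □

Under a reference measure $P$, let $(X_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbf R^n$, independent of the scenarios $(\xi_{ki},\tau_{ki})$. Use the filtration in which the scenarios of step $k$ are revealed at time $t_k$. Let $\mathcal G_k$ be generated by $X$ up to $t_k$ and the scenarios of steps before $k$. For a bounded progressively measurable process $v$, put

$$\mathcal E(v)=\exp\Big(\int_0^1v_t\cdot dX_t-\tfrac12\int_0^1|v_t|^2dt\Big),\qquad dP^v=\mathcal E(v)\,dP.$$

Write $E^v$ for expectation under $P^v$, so that $E^0$ refers to $P$.

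Define $m_k$ as in Section 2.2 and let $m_t=m_k$ on $[t_k,t_{k+1})$. Under $P^m$, the process $X_t-\int_0^tm_s\,ds$ is a Brownian motion. The scenarios of step $k$ keep their law and remain independent of $\mathcal G_k$, because the density up to time $t_k$ is $\mathcal G_k$-measurable. So $P^m$ describes the algorithm, and $Y=G(X_1)/\mathcal E(m)$.

From now on $p$ and $V$ are evaluated at $(t,X_t)$. Since $\varphi(0,0)=\psi$, Itô's formula and (3.1) give

$$G(X_1)=e^{\psi-A}\,\mathcal E(p),\qquad A=\tfrac12\int_0^1V\,dt. \tag{3.3}$$

The classical zero-variance drift $q(t,x)=\nabla\log E\,G(x+\sqrt{1-t}\,\xi)$ is the gradient of an $L$-Lipschitz function, so $|q|\le L$. It gives a second representation,

$$G(X_1)=\alpha\,\mathcal E(q). \tag{3.4}$$

### 3.2. Averaging over the Scenarios

Let $\gamma_t=p(t,X_t)-m_t$. This error has mean close to $0$ and mean square close to $V/K$. The next lemma makes that precise, uniformly in the dimension and under any bounded change of drift.

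**LEMMA 3.2.** *Let $N\ge L^2$, $|v|\le B$, and $\chi\in\{0,1\}$. Let $b(t,x)$ be a measurable vector field with $|b|\le2L$, and put*

$$D=\int_0^1\Big[\frac\chi2\big(K|\gamma_t|^2-V\big)+\gamma_t\cdot b(t,X_t)\Big]dt.$$

*Then, for every real $\lambda$,*

$$\big|\log E^v[e^{\lambda D}]\big|\le\frac{6|\lambda|KL^2(2+B)}{\sqrt N}+\frac{18\lambda^2K^2L^4}{N}.$$

*Proof.* Let $D_k$ be the integral over $[t_k,t_{k+1})$. It is $\mathcal G_{k+1}$-measurable. Since $|\gamma|\le2L$ and $0\le V\le L^2$, we have $|D_k|\le\beta:=6KL^2\delta$.

We first bound the conditional mean of $D_k$ under $P$. Condition on $\mathcal G_k$, and write $x=X_{t_k}$ and $s=1-t_k$. Let $\bar a$ and $\sigma^2$ be the mean and total variance of $a(\tau_{k1},x+\sqrt s\,\xi_{k1})$, and put $d_t=p(t,X_t)-\bar a$. Under $P$, the vector $m_k$ is conditionally independent of the future of $X$. Hence

$$E^0|\gamma_t|^2=E^0|d_t|^2+\sigma^2/K,\qquad E^0[\gamma_t\cdot b]=E^0[d_t\cdot b].$$

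Also $X_t+\sqrt{1-t}\,\xi\sim N(x,sI_n)$ for every $t$ in the step. Because $\tau_{k1}$ is uniform,

$$\frac1\delta\int_{t_k}^{t_{k+1}}E^0[V+|p|^2]\,dt=\sigma^2+|\bar a|^2.$$

The terms in $\sigma^2$ therefore cancel, leaving

$$|E^0D_k|=\Big|\int_{t_k}^{t_{k+1}}E^0\Big[\frac\chi2\big(K|d_t|^2+|p|^2-|\bar a|^2\big)+d_t\cdot b\Big]dt\Big|\le(K+3)L\int_{t_k}^{t_{k+1}}E^0|d_t|\,dt. \tag{3.5}$$

To bound $d_t$, let $\bar a(t)=E\,a(t,x+\sqrt s\,\xi)=E^0p(t,X_t)$. Its average over the step is $\bar a$. Gaussian integration by parts gives $\bar a(t)=s^{-1/2}E[u(t,x+\sqrt s\,\xi)\,\xi]$. For any scalar function $g$ we have $|E[g(\xi)\xi]|\le\sup|g|$. Lemma 3.1(i) and $L^2\delta\le1$ now yield

$$|\bar a(t)-\bar a|\le\frac{L^2\delta}{2\sqrt s}\le\frac{L}{2\sqrt{N-k}}.$$

Next, if $\zeta$ is an independent copy of $\xi$, expansion in Hermite polynomials shows that

$$\operatorname{Var}E\big[g(\varrho\zeta+\sqrt{1-\varrho^2}\,\xi)\mid\zeta\big]\le\varrho^2\operatorname{Var}g(\xi).$$

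Apply this to each coordinate of $a(t,x+\sqrt s\,\cdot)$ with $\varrho^2=(t-t_k)/s\le1/(N-k)$, and sum over coordinates. The result is $E^0|p(t,X_t)-\bar a(t)|^2\le L^2/(N-k)$. Thus $E^0|d_t|\le\frac32L/\sqrt{N-k}$, and (3.5) is at most $\beta/\sqrt{N-k}$.

Now pass to $P^v$. Given $\mathcal G_k$, the relative entropy of $P^v$ with respect to $P$ on $\mathcal G_{k+1}$ is at most $B^2\delta/2$. By Pinsker's inequality the two conditional laws are within $B\sqrt\delta$ in $L^1$. Hence

$$\big|E^v[D_k\mid\mathcal G_k]\big|\le\beta_k:=\beta\big((N-k)^{-1/2}+B\sqrt\delta\big).$$

Jensen's inequality and Hoeffding's lemma give

$$-|\lambda|\beta_k\le\log E^v[e^{\lambda D_k}\mid\mathcal G_k]\le|\lambda|\beta_k+\tfrac12\lambda^2\beta^2.$$

Condition successively and use $\sum_k\beta_k\le\beta(2+B)\sqrt N$. □

### 3.3. Computing the Moments

*Proof of Theorem 2.1.* Let $r\ge1$ and $j=r-1$. Since $|p|^2-|m|^2=2p\cdot\gamma-|\gamma|^2$, any bounded process $w$ satisfies

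$$\mathcal E(w)\Big(\frac{\mathcal E(p)}{\mathcal E(m)}\Big)^j=\mathcal E(w+j\gamma)\exp\Big(j\int_0^1\Big[\frac r2|\gamma|^2+\gamma\cdot(w-p)\Big]dt\Big).$$

The $r$th moment of the estimator is $E[Y^r]=E^0[G(X_1)Y^j]$, and $Y=e^{\psi-A}\mathcal E(p)/\mathcal E(m)$ by (3.3). Substituting (3.3) for the remaining factor $G(X_1)$ gives

$$E[Y^r]=e^{r\psi}\,E^{p+j\gamma}\exp\Big(\frac r2\int_0^1\big(j|\gamma|^2-V\big)dt\Big). \tag{3.6}$$

Substituting (3.4) instead gives

$$E[Y^r]=\alpha e^{j\psi}\,E^{q+j\gamma}\exp\Big(j\int_0^1\Big[\tfrac12\big(r|\gamma|^2-V\big)+\gamma\cdot(q-p)\Big]dt\Big). \tag{3.7}$$

Take $r=K+1$ in (3.6) and $r=K$ in (3.7). Both expectations have the form treated in Lemma 3.2, with $|\lambda|\le2K$ and $B=3KL$. Their logarithms are bounded in absolute value by

$$\frac{12K^2L^2(2+3KL)}{\sqrt N}+\frac{72K^4L^4}{N}\le\frac{132(KL)^3}{\sqrt N}.\qquad\square$$

The other moments also have limits. Let $X^*$ solve $dX^*_t=p(t,X^*_t)\,dt+dW_t$ with $X^*_0=0$. The solution exists and is unique by Lemma 3.1(ii). Put $A^*=\frac12\int_0^1V(t,X^*_t)\,dt$.

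**THEOREM 3.1.** *If $F$ is $L$-Lipschitz, then $E[e^{-A^*}]=e^{-\Delta}$, and hence $0\le\Delta\le L^2/2$. For fixed $K$ and $r\ge1$,*

$$\lim_{N\to\infty}E[Y^r]=e^{r\psi}\,E\exp\Big(-r\Big(1-\frac{r-1}K\Big)A^*\Big). \tag{3.8}$$

*Proof.* The law of $X^*$ is that of $X$ under $P^p$, so the first claim follows by taking expectations in (3.3).

For (3.8), work under $P^v$ with $v=p+j\gamma$. Lemma 3.2 with $\lambda=\pm1$ shows that $D\to0$ in probability. With $\chi=1$ and $b=0$, this says that $\int_0^1(K|\gamma|^2-V)\,dt\to0$. With $\chi=0$ and $b$ a constant vector times the indicator of $[0,t]$, it says that $\int_0^t\gamma_s\,ds\to0$. The latter convergence is uniform in $t$ because $\gamma$ is bounded.

Drive $X^*$ by the $P^v$-Brownian motion $X_t-\int_0^tv_s\,ds$. Gronwall's inequality gives

$$\sup_t|X_t-X^*_t|\le je^{2L}\sup_t\Big|\int_0^t\gamma_s\,ds\Big|\to0$$

in probability. Since $A$ is a continuous functional of the path, the exponent in (3.6) converges in distribution to $-r(1-j/K)A^*$. It is bounded, so (3.8) follows. □

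REMARK 3.1. By (3.3), if $X^*$ is killed at rate $V/2$, it survives with probability $e^{-\Delta}$. Given survival, $X^*_1$ has the zero-variance density, proportional to $G(z)e^{-|z|^2/2}$.

## 4. OPTIMALITY

### 4.1. Asymptotic Optimality

Let $\mathbb B$ be a separable Banach space carrying a centered Gaussian measure, with Cameron–Martin space $\mathbb H$ and norm $|\cdot|$ on $\mathbb H$. The main cases are $\mathbf R^n$ and Wiener space. Fix an orthonormal basis $(h_i)$ of $\mathbb H$ and put $J_nz=\sum_{i\le n}z_ih_i$. We use two standard facts (Bogachev 1998): closed balls of $\mathbb H$ are compact in $\mathbb B$, and $J_nZ$ converges almost surely in $\mathbb B$.

Given $f:\mathbb B\to[-\infty,\infty)$ and any choice of dimensions $n=n(\epsilon)\to\dim\mathbb H$ as $\epsilon\to0$, set

$$F_\epsilon(z)=f(\sqrt\epsilon\,J_nz)/\epsilon,\qquad\alpha(\epsilon)=E[e^{F_\epsilon(Z)}],\qquad M=\sup_{h\in\mathbb H}\{f(h)-\tfrac12|h|^2\}.$$

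For constants $c$ and $\Lambda$, let $Y_\epsilon$ be the $(\Lambda/\sqrt\epsilon)$-capped estimator for the log-payoff $\min(F_\epsilon,c/\epsilon)$. Estimating the remainder by plain Monte Carlo gives the unbiased estimator

$$\hat\alpha(\epsilon)=Y_\epsilon+\big(e^{F_\epsilon(Z)}-e^{c/\epsilon}\big)^+.$$

**THEOREM 4.1.** *Suppose that $f$ is upper semicontinuous and that*

(a) *$M$ is finite and is unchanged if $h$ is restricted to continuity points of $f$;*

(b) *$\limsup_{\epsilon\to0}\epsilon\log E[e^{\theta F_\epsilon(Z)}]<\infty$ for some $\theta>2$.*

*Fix $K\ge1$, a sufficiently large $c$, and $\Lambda>0$ with $\Lambda^2\ge2(c-M)$. If $\epsilon N\to\infty$, then*

$$\lim_{\epsilon\to0}\epsilon\log E[\hat\alpha(\epsilon)^2]=2\lim_{\epsilon\to0}\epsilon\log\alpha(\epsilon)=2M.$$

*If $f\le c$, then $\hat\alpha(\epsilon)=Y_\epsilon$, and $\epsilon\log E[Y_\epsilon^r]\to rM$ for all $1\le r\le K+1$.*

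*Proof.* Let $h\in\mathbb H$ be a continuity point with $f(h)>-\infty$, and let $\mu\in\mathbf R^n$ consist of its first $n$ coordinates. Shifting the mean gives

$$\alpha(\epsilon)=E\exp\Big(\epsilon^{-1}\big[f(J_n\mu+\sqrt\epsilon J_nZ)-\tfrac12|\mu|^2\big]-\mu\cdot Z/\sqrt\epsilon\Big).$$

The argument of $f$ tends to $h$, and $\mu\cdot Z\le0$ with probability at least $1/2$. By (a), $\liminf\epsilon\log\alpha(\epsilon)\ge M$.

Let $\psi_\epsilon$ be the value of $\psi$ for the envelope that guides $Y_\epsilon$. By (2.5), $\epsilon\psi_\epsilon\le E\,U(\sqrt\epsilon J_nZ)$, where

$$U(w)=\sup_{h\in\mathbb H}\{\min(f(w+h),c)-\rho_\Lambda(|h|)\}\le c.$$

Points with $|h|>\Lambda$ contribute at most $c-\Lambda^2/2\le M$. The ball $|h|\le\Lambda$ is compact in $\mathbb B$, and $f(w+h)-\frac12|h|^2$ is jointly upper semicontinuous in $w$ and in $h$ on this ball. Hence $\limsup_{w\to0}U(w)\le M$, and Fatou's lemma gives $\limsup\epsilon\psi_\epsilon\le M$.

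Apply Theorem 2.1 to the envelope, whose estimator dominates $Y_\epsilon$. Here $\epsilon\eta=O((\epsilon N)^{-1/2})\to0$, so

$$\limsup_{\epsilon\to0}\epsilon\log E[Y_\epsilon^{K+1}]\le(K+1)M.$$

The remainder has second moment at most $e^{-(\theta-2)c/\epsilon}E[e^{\theta F_\epsilon(Z)}]$. By (b), this is eventually below $e^{2M/\epsilon}$ if $c$ is large. All the limits now follow from the lower bound on $\alpha(\epsilon)$ and the monotonicity of $L^r$ norms. □

REMARK 4.1. Theorem 2.1 of GHS concerns a continuous $F$ restricted to a closed set $D$, with $F(z)\le c_1+c_2|z|^2$ on $D$ and $c_2<1/4$. Put $f=F$ on $D$ and $f=-\infty$ elsewhere. Then (b) holds, and (a) holds if $D$ is the closure of its interior and the payoff is not identically zero. Their condition (2.14) is not needed, and there may be a continuum of maximizers.

### 4.2. A Nondegenerate Maximum

GHS use stratification to reduce the variance due to the quadratic part of $F$. Additional scenarios serve the same purpose, in all directions at once.

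**THEOREM 4.2.** *Fix $n$ and $K\ge2$, let $F$ satisfy (2.1), and put $F_\epsilon(z)=F(\sqrt\epsilon z)/\epsilon$. Suppose that $F(z)-\frac12|z|^2$ has a unique maximizer $\mu$, that $F$ is $C^2$ near $\mu$, and that the eigenvalues $\lambda_i$ of its Hessian at $\mu$ are less than $1$. Let*

$$x_i=\frac{\lambda_i}{1-\lambda_i},\qquad\Delta_0=\tfrac12\sum_i\big[x_i-\log(1+x_i)\big].$$

*If $\Lambda$ is a sufficiently large constant, the $(\Lambda/\sqrt\epsilon)$-capped estimator for $F_\epsilon$ satisfies*

$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\Big|\frac{E[Y^2]}{\alpha(\epsilon)^2}-e^{2\Delta_0/K}\Big|=0.$$

*Proof.* See the Appendix.

REMARK 4.2. For quadratic $F$, the GHS drift has relative second moment $\prod_i(1-x_i^2)^{-1/2}$ if all $\lambda_i<1/2$, and infinite variance otherwise. The limit with two scenarios is $\prod_i(e^{x_i}/(1+x_i))^{1/2}$. This is never larger, and it is finite whenever all $\lambda_i<1$. The limiting relative variance tends to zero as $K\to\infty$. The eigenvalues that GHS report for their Asian option give $\Delta_0<0.04$.

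### 4.3. A Lower Bound

Consider randomized algorithms that learn about $F$ only through adaptively chosen calls. A call either evaluates $F$ at a point $y$ or solves (2.2) at a pair $(t,y)$. The solver returns the maximum and the lexicographically first maximizer.

**THEOREM 4.3.** *Let $g\ge4$ and let $n$ be sufficiently large. Suppose that, for every $g^{3/2}$-Lipschitz $F$ on $\mathbf R^n$ with $\Delta\le g$, an algorithm has probability at least $0.9$ of returning $\alpha$ within relative error $1/4$ after at most $Q$ calls. Then $Q\ge e^g/300$.*

*Proof.* See the Appendix.

Corollary 2.2 attains $Q=O(g^9e^g)$ on this class. The worst-case cost is therefore $e^g$ up to a power of $g$.

## 5. EXAMPLES

### 5.1. Two Important Paths

Let $n=1$ and $F(z)=c|z|$, and write $\Phi$ for the normal distribution function. Then $\alpha=2\Phi(c)e^{c^2/2}$ and $u(0,y)=c|y|+c^2/2$, so

$$e^\Delta=\frac{e^{c\sqrt{2/\pi}}}{2\Phi(c)}.$$

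The second moment under a constant drift is convex and even in the drift, so the best constant drift is zero. Its relative second moment is $\Phi(2c)e^{c^2}/(2\Phi(c)^2)$. The drift $\mu=c$ gives $[\Phi(c)+e^{4c^2}\Phi(3c)]/(4\Phi(c)^2)$. Table 5.1 evaluates these expressions. Since $c$ plays the role of $\epsilon^{-1/2}$, no constant drift is asymptotically optimal.

TABLE 5.1
Relative Second Moments per Replication for $G(z)=e^{c|z|}$

| $c$ | Best constant drift | Drift $\mu=c$ | Two scenarios, $N\to\infty$ |
|---|---|---|---|
| 1 | 1.88 | 19.6 | 1.32 |
| 2 | 28.6 | $2.3\times10^{6}$ | 2.52 |
| 3 | $4.1\times10^{3}$ | $1.1\times10^{15}$ | 5.48 |
| 4 | $4.4\times10^{6}$ | $1.6\times10^{27}$ | 12.2 |

### 5.2. Path-Dependent Payoffs

In the last example $\Delta$ grows linearly in $c$, while the logarithm of the relative second moment grows quadratically under every constant drift. The linear bound holds much more widely.

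**PROPOSITION 5.1.** *If $|F(y)-F(z)|\le\|y-z\|$ for some seminorm, then $\Delta\le2E\|Z\|$.*

*Proof.* We have $u(0,Z)\le u(0,0)+\|Z\|$. With $\mu=a(0,0)$, a shift of the mean and Jensen's inequality give

$$\log\alpha\ge E\big[F(Z+\mu)-\mu\cdot Z-\tfrac12|\mu|^2\big]\ge u(0,0)-E\|Z\|.\qquad\square$$

Suppose that the log-payoff is $\Lambda$-Lipschitz, in the maximum norm, in the monitored values of a scalar Brownian motion on $[0,T]$. An example is the ratio of the highest to the lowest price in the Black–Scholes model, for which $\Lambda$ may be taken to be twice the volatility. Then $F$ is $\Lambda\sqrt T$-Lipschitz. Since $E\max_{t\le T}|W_t|=\sqrt{\pi T/2}$, we also have $\Delta\le\Lambda\sqrt{2\pi T}$. Neither bound depends on the number of monitoring dates or of important paths. Under small-noise scaling, $\Delta=O(\epsilon^{-1/2})$.

### 5.3. A Digital Option

For $G(z)=\mathbf 1\{z\ge b\}$ we have $\psi=-\frac12E[((b-Z)^+)^2]$. The limiting relative second moment in Corollary 2.1 is therefore asymptotic to $b\sqrt{2\pi/e}\approx1.52\,b$ as $b\to\infty$. The GHS drift is well suited to this payoff and gives $b\sqrt{\pi/2}\approx1.25\,b$. So the method does not improve on the constant drift in every case.

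## 6. CONCLUDING REMARKS

Re-solving for the most important path against two random scenarios gives an estimator whose limiting second moment is $\alpha e^\psi$. The guarantees presuppose a global solver, and each replication needs $KN$ calls to it. Our bound on $N$ is polynomial and free of the dimension, but it has not been optimized, and we have not tested the method numerically. Theorem 4.3 is a worst-case statement: when all the important paths are known, as in Section 5.1, a mixture can do better. It would be useful to know how few steps suffice in practice, and how much of the formula survives when the solver finds only local maxima.

## APPENDIX

*Proof of Theorem 4.2.* Suppose first that $F$ is $\Lambda$-Lipschitz. Write $s=1-t$, and let $H$ be the Hessian at $\mu$. Up to a term not depending on $z$,

$$F(z)-\frac{|z-t\mu|^2}{2s}=F(z)-\tfrac12|z|^2-\frac t{2s}|z-\mu|^2.$$

So $\mu$ is the unique maximizer at $(t,t\mu)$. Moreover $z(t,y)\to\mu$ as $y-t\mu\to0$, uniformly in $t$. Along a sequence of times with limit below $1$ this follows from uniqueness, and along a sequence tending to $1$ it follows from $|z-y|\le\Lambda s$.

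Near $\mu$ the first-order conditions are $a=\nabla F(z)$ and $\mu=\nabla F(\mu)$. They give

$$a-\mu=H(z-\mu)+o(|z-\mu|),\qquad z-\mu=(y-t\mu)+s(a-\mu).$$

The matrices $(I-sH)^{-1}$ are bounded for $0\le s\le1$. With $H_s=H(I-sH)^{-1}$, it follows that

$$a(t,y)-\mu=H_s(y-t\mu)+o(|y-t\mu|), \tag{A.1}$$

uniformly in $t$. Since $a$ is bounded, also $|a(t,y)-\mu|\le C|y-t\mu|$ for all $(t,y)$.

The optimal shift for $F_\epsilon$ is $a_\epsilon(t,y)=a(t,\sqrt\epsilon y)/\sqrt\epsilon$. The vector

$$a_\epsilon\big(t,\,t\mu/\sqrt\epsilon+w+\sqrt s\,\xi\big)-\mu/\sqrt\epsilon$$

has length at most $C|w+\sqrt s\,\xi|$. By (A.1) and dominated convergence, it tends in $L^2$ to $H_s(w+\sqrt s\,\xi)$, uniformly in $t$ and in bounded $w$.

The process $w_t=X^*_t-t\mu/\sqrt\epsilon$ thus has drift at most $C(|w_t|+\sqrt n)$ in length. By Gronwall's inequality, $\sup_t|w_t|$ is bounded in probability as $\epsilon\to0$. Hence, in probability,

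$$A^*\to\frac12\int_0^1s\operatorname{tr}H_s^2\,ds=\frac12\sum_i\int_0^1\frac{s\lambda_i^2}{(1-s\lambda_i)^2}\,ds=\Delta_0.$$

Since $A^*\ge0$, bounded convergence applies in Theorem 3.1. It gives $\Delta\to\Delta_0$ and

$$\lim_{N\to\infty}\frac{E[Y^2]}{\alpha(\epsilon)^2}=e^{2\Delta}E\big[e^{-2(1-1/K)A^*}\big]\to e^{2\Delta_0/K}.$$

For general $F$, use the envelope $F_\Lambda$, whose rescaling is the $(\Lambda/\sqrt\epsilon)$-envelope of $F_\epsilon$. If $\Lambda$ is large, the growth bound and the local Lipschitz property give $F_\Lambda=F$ near $\mu$. Also, any pair maximizing $F(y)-\Lambda|y-z|-\frac12|z|^2$ then has $|y|\le\Lambda$, which forces $z=y=\mu$. So $F_\Lambda$ satisfies the hypotheses with the same $\mu$ and $H$.

The ratio of the prices for $F$ and $F_\Lambda$ tends to $1$, because the complement of a neighborhood of $\mu$ contributes an exponentially small share of each. For $K\ge2$, equation (3.8) bounds the limiting relative third moment for $F_\Lambda$ by $e^{3\Delta}$, which stays bounded. Inequality (2.6) now transfers the result to $F$. □

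*Proof of Theorem 4.3.* We hide a spherical cap in a random direction, as in the lower bound of Vence-Nogueira (2026) for sampling from function values. We add a lattice that keeps the solver from revealing the cap.

Put $w=g^{-1/2}$ and $L=g/w$. For a closed set $S$, let

$$F_S(z)=\big(g-L\operatorname{dist}(z,S)\big)^+.$$

This function is $L$-Lipschitz with values in $[0,g]$, so $\Delta\le g$.

We first show that the answer to a call at $y$ depends on $S$ only through the points of $S$ nearest to $y$. Let $d=\operatorname{dist}(y,S)$. At distance $r$ from $y$, we have $F_S\le(g-L(d-r)^+)^+$, with equality along the segments from $y$ to its nearest points. So the optimal value and the optimal radii depend only on $d$, and these radii are at most $d$. A maximizer $z\ne y$ has $F_S(z)>0$ and $\operatorname{dist}(z,S)=d-r$, so it lies on one of those segments. This proves the claim.

Let $S_0=(4w/\sqrt n)\mathbf Z^n$. Every point lies within $2w$ of $S_0$. As $n\to\infty$, each coordinate of $Z$ becomes uniform modulo the lattice spacing, and the law of large numbers gives $\operatorname{dist}(Z,S_0)^2\to4w^2/3$ in probability. Hence $P(F_{S_0}(Z)=0)\to1$, and the price for $F_{S_0}$ is at most $3/2$ for large $n$.

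Define $b$ by $1-\Phi(b)=4e^{-g}$, so that $2w\le1<b\le\sqrt{2g}$. Let $R=\sqrt n+n^{1/4}$. For a unit vector $\theta$, put

$$T_\theta=\{z:|z|\le R,\ \theta\cdot z\ge b\},\qquad S_\theta=S_0\cup T_\theta.$$

Since $P(Z\in T_\theta)\to4e^{-g}$, the price for $F_{S_\theta}$ is at least $3$ for large $n$. No output is within relative error $1/4$ of both prices.

A call at $y$ receives the same answer for $S_0$ and $S_\theta$ unless $\operatorname{dist}(y,T_\theta)\le2w$. This requires $|y|\le R+2w$ and $\theta\cdot y\ge b-2w$. For fixed $y$ and uniformly distributed $\theta$, its probability is at most

$$P\big((R+2w)\theta_1\ge b-2w\big)\longrightarrow1-\Phi(b-2w)\le4e^{-g}e^{2w(b+1)}<220\,e^{-g}.$$

Here we used that the normal hazard rate at $x\ge0$ is at most $x+1$, and that $2w(b+1)<4$.

Run the algorithm on $F_{S_0}$ and on $F_{S_\theta}$ with the same internal randomness. The calls in the first run are independent of $\theta$. For large $n$, the runs therefore agree through the first $Q$ calls except with probability $220Qe^{-g}$. When they agree, they cannot both succeed. Thus $0.9+0.9\le1+220Qe^{-g}$, which gives $Q\ge e^g/275$. □
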